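# Exact Truthfulness from One Test Sample: The Sample Complexity of Federated Learning with Crowdsourced Data Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with crowdsourced labeling, a client may save effort by submitting random labels. Zhao, Gong and Mao proposed to reward clients by the loss of the final model on one test sample. They proved truthfulness after replacing the expected loss by an upper bound that is additive in the clients' efforts. We ask when such rewards are truthful for the actual loss, and how much data this requires. For binary classification, dominant-strategy implementation of graded effort requires a loss that is exactly affine in the efforts, and Nash implementation requires a convex one. Our main result determines the sample complexity of learning with an exactly affine loss, for every hypothesis class, up to a logarithmic factor and a slack in accuracy. The learner is nonlinear in the labels, and it can be exponentially more efficient than every local averaging rule. Its existence follows from a new isoperimetric inequality for quadratic forms on the hypercube. We also show that the sample complexity of a convex loss is polynomially equivalent to the statistical query dimension. With arbitrarily heterogeneous clients, even convexity forces local averaging. Learning one of $d$ coordinates normally takes order $\log d$ samples. It takes $\tilde\Theta(d)$ samples with an affine loss, and $2^{\Theta(d)}$ with heterogeneous clients.

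## I. Introduction

When the clients of an FL system label their own data, the server cannot tell whether a label was examined or guessed. Zhao, Gong and Mao [1] proposed a simple remedy. The server evaluates the trained model on a single test sample and pays each client a decreasing affine function of the loss. No individual contribution is inspected.

The analysis in [1] assumes that clients treat a convergence bound as their expected loss. That bound is a sum of one term per client, and it is affine in each labeling effort. A client's best response therefore does not depend on the other clients, and a first-order condition determines the reward.

Actual losses behave differently. A majority vote is almost unaffected by a few random labels, so effort has little marginal value when most clients work. A parity learner gains almost nothing from a few genuine labels among random ones, so effort also has little marginal value when most clients shirk. An upper bound on the loss controls neither effect.

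The server, however, chooses the learning algorithm. Can it choose one for which the additive formula is an identity, for every data distribution? The nearest-neighbor rule has this property, because it copies one label, but it suffers from the curse of dimensionality. One might expect this to be unavoidable, since a bounded predictor that is linear in the labels is a signed average of them. We show that linearity in the labels is unnecessary. The nonlinear terms of a predictor can be made to cancel exactly in the expected loss.

Our contributions are the following.

- We characterize the sample complexity of learning with an exactly additive loss (Theorem 1). Two simple conditions on a kernel are necessary. We prove that they are also sufficient, up to a logarithmic factor and a slack in accuracy.
- We show that a loss that is convex in effort can be achieved with polynomially many samples if and only if the class has polynomial statistical query (SQ) dimension (Theorem 2).
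- We show that convexity for all heterogeneous populations forces local averaging, and we determine the resulting sample complexity (Theorem 3).
- We prove that additivity and convexity are the conditions required for dominant-strategy and Nash implementation, respectively (Theorem 4). For halfspaces, the two sample complexities can be exponentially far apart.

Section II discusses earlier work and Section III gives the model. Section IV states the results on the testing loss, and Section V applies them to mechanisms. Section VI gives examples and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

**Incentive Mechanisms for Learning.** Karimireddy, Guo and Jordan [2] posit an accuracy curve that is concave beyond a threshold, motivated by generalization bounds. Work on delegated learning [3], [4] designs contracts on test performance for a given learning curve. Cai, Daskalakis and Papadimitriou [5] implement effort in dominant strategies for regression with unbiased noise, by scoring individual reports. Recent FL mechanisms also inspect individual messages [6]–[8], and Yin, Su and Li [9] insert audit tasks. Here the only signal is a common outcome, as in Holmström's teams [10], and we design the dependence of that outcome on effort. The low value of the first genuine labels is related to the nonconcavity of Radner and Stiglitz [11].

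**Learners with a Prescribed Loss Curve.** Pestov [12] and Bousquet et al. [13] construct learners whose loss is monotone in the observed sample size. From [13] we borrow the idea of giving up a little accuracy to absorb errors of the wrong sign. In our problem the sample size is fixed, and the learner does not observe the quantity that varies. To our knowledge, the only learners previously known to be additive are local averaging rules [14], [15].

**Techniques.** Predicting by a flow on the hypercube comes from the one-inclusion method of Haussler, Littlestone and Warmuth [16]. Cover [17] characterized exactly attainable accuracy profiles in sequential prediction. Our isoperimetric inequality combines estimation of linear forms from a random subset of coordinates, as in [18], with conditioning on that subset, as in [19]. The SQ dimension is due to Blum et al. [20].

## III. System Model and Problem Formulation

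### A. FL with Crowdsourced Data Labeling

Features lie in a countable set $\mathcal X$ and labels lie in $\{\pm1\}$. We write a distribution as $P=(D,\eta)$, where $D$ is the feature distribution and $\eta(x)=E[y\mid x]$. Let $\langle f,g\rangle_D=E_D[fg]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Data Labeling.** There are $N\ge3$ clients with positive weights $p_i$ that sum to one. Each of $n$ training points independently belongs to client $i$ with probability $p_i$, and is then drawn from her distribution $P_i$. Client $i$ chooses a hidden effort $e_i\in[0,1]$. She gives each of her points its genuine label with probability $e_i$, and a fair coin otherwise. The labeling model of [1] has $e_i\in\{0,1\}$.

**Training and Testing.** A learner receives the pooled sample $S$, without client identities, and a test feature $x$. It predicts a random label with mean $h(S,x)\in[-1,1]$. The test sample $(x,y)$ is drawn from $\sum_ip_iP_i$, and $\ell\in\{0,1\}$ indicates a wrong prediction. The *advantage* is $F=E[y\,h(S,x)]$, so $E[\ell]=(1-F)/2$.

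Unless stated otherwise, all $P_i$ equal one distribution $P=(D,\eta)$. The training points are then i.i.d. from $(D,t\eta)$, where $t=\sum_ip_ie_i$. The advantage is therefore a polynomial $F_P(t)$.

**Definition 1.** A learner is *additive* if $F_P$ is affine for every $P$. It is *concave* if $F_P$ is concave on $[0,1]$ for every $P$. It is *heterogeneously concave* if $F$ is concave in each $e_i$ separately, for all $P_1,\dots,P_N$.

Fix a nonempty class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ that is closed under negation. A learner *has advantage $\alpha$ on $\mathcal H$* if $F_P(1)\ge\alpha$ whenever $\eta\in\mathcal H$. Thus $\alpha=1-2\varepsilon$ means expected error at most $\varepsilon$ under full effort. Let $n_{\rm add}(\alpha)$, $n_{\rm con}(\alpha)$ and $n_{\rm het}(\alpha)$ be the least sample sizes at which the three kinds of learner achieve this.

### B. Rewards from One Test Sample

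Since $\ell$ takes two values, every reward that depends only on it has the form $r_i=\Omega_i-\Phi_i\ell$. As in [1], rewards may be negative. Client $i$ has a convex differentiable cost $c_i$, with $c_i(0)=0$ and $c_i'>0$ on $(0,1]$. Her actual expected payoff is
$$u_i(\mathbf e)=\Omega_i-\Phi_i\,\frac{1-F_P(t)}2-c_i(e_i).\tag{1}$$

**Definition 2.** A mechanism implements an assignment $\mathbf e^*$ as a *Nash equilibrium* (NE) if each $e_i^*$ maximizes $u_i(\cdot,\mathbf e^*_{-i})$. It does so in *dominant strategies* if $e_i^*$ maximizes $u_i(\cdot,\mathbf e_{-i})$ for every $\mathbf e_{-i}$. It is *individually rational* (IR) if $u_i(\mathbf e^*)\ge0$ for all $i$.

## IV. Testing Loss Analysis

### A. Complexity Measures

Let $D$ have finite support. A *kernel* is a real function $W(x,x')$ on pairs of support points, not necessarily symmetric. With $x,x'$ drawn independently from $D$, put
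$$Q_W(w)=E\big[w(x)W(x,x')w(x')\big],\qquad V(W)=\max_xE_{x'}\big[W(x,x')^2\big].$$
The linear estimate $\frac1n\sum_jW(x,x_j)y_j$ has correlation $Q_W(\eta)$ with the test label, and its variance at each $x$ is at most $V(W)/n$. It need not lie in $[-1,1]$.

**Definition 3.** A kernel is *admissible* if $|Q_W(w)|\le E_D|w|$ for all $w$ with values in $[-1,1]$. It is *averaging* if $E_{x'}|W(x,x')|\le1$ for all $x$. For $\alpha\in(0,1]$, let
$$\Lambda_\alpha=\sup_D\ \min\{V(W):W\text{ admissible},\ Q_W(f)\ge\alpha\text{ for all }f\in\mathcal H\}.$$
Define $\Lambda_\alpha^{\rm av}$ in the same way with averaging kernels. Finally, let
$$q=\sup_{D,\pi}\ \big(E_{f,g\sim\pi}\langle f,g\rangle_D^2\big)^{-1},$$
where $\pi$ is a distribution on $\mathcal H$. All suprema are over finitely supported distributions.

Averaging kernels are admissible. Each minimum is a convex program, and $W(x,x')=\mathbf 1\{x=x'\}/D(x)$ is feasible for it.

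The parameter $q$ is a form of the SQ dimension $s$. Recall that $s$ is the largest number of functions in $\mathcal H$ whose pairwise correlations under some $D$ are at most $1/s$ in absolute value. Appendix A verifies that
$$\mathrm{VC}(\mathcal H)\le q,\qquad s/2\le q\le(s+1)^6.\tag{2}$$

### B. Additive Learners

**Theorem 1.** *Let $0<\alpha<\alpha+\gamma\le1$ and $z=(7/\gamma)^4\Lambda_{\alpha+\gamma}$. Then*
$$\Lambda_\alpha\le n_{\rm add}(\alpha)\le 2z\ln z.$$
*For every $P$ and all efforts, the learner in the upper bound satisfies*
$$E[\ell]=\frac12-\frac{\beta_P}2\sum_{i=1}^Np_ie_i.\tag{3}$$
*Here $\beta_P$ does not depend on the efforts, and $\beta_P\ge\alpha$ whenever $\eta\in\mathcal H$.*

The lower bound is proved in Appendix A and the upper bound in Appendix C. The main step is the following inequality, proved in Appendix B. For $U\subseteq\{\pm1\}^k$, let $\partial U$ be the set of hypercube edges with exactly one endpoint in $U$.

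**Lemma 1.** *Let $k\ge3$ and $0<\delta\le1/5$. Let $A$ be a real $k\times k$ matrix with zero diagonal such that*

1. *$|v^\top Av|\le\|v\|_1$ for all $v\in[-1,1]^k$, and*
2. *$\sum_jA_{ij}^2\le\delta^4/\ln k$ for every $i$.*

*Then every $U\subseteq\{\pm1\}^k$ satisfies*
$$(1-5\delta)\,\Big|\sum_{y\in U}y^\top Ay\Big|\le|\partial U|.$$

**Remark 1.** On vectors in $\{0,\pm1\}^k$, the first condition is the inequality $|\sum_Uy^\top Ay|\le|\partial U|$ for subcubes $U$. Lemma 1 says that subcubes are almost the only obstruction. The factor tends to one as $\delta\to0$, which allows the learner's error to be arbitrarily small.

**Corollary 1.**

*(a) Suppose that for every finitely supported $D$, some orthogonal projection $\Pi$ on $L^2(D)$ of rank at most $r$ satisfies $\|\Pi f\|^2\ge\alpha$ for all $f\in\mathcal H$. Then $\Lambda_{\alpha-\gamma}\le4r/\gamma^2$ for $0<\gamma<\alpha$.*

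*(b) Additive learners achieve every advantage below one if and only if $\mathrm{VC}(\mathcal H)<\infty$.*

*(c) In that case, for every $\gamma>0$, some additive learner has full-effort loss at most $2R(1-R)+\gamma$ on every $P$, where $R=\inf_{f\in\mathcal H}P(f(x)\ne y)$. No additive learner can guarantee less than $2R(1-R)$.*

The proof is in Appendix D. Part (c) identifies the Cover–Hart bound [14] as the best guarantee compatible with additivity.

**Remark 2.** Identity (3) also holds for local datasets of fixed sizes $p_in$, as in [1]. Let the learner shuffle its input, and let the $j$th label have conditional mean $t_j\eta(x_j)$. The advantage is symmetric and multi-affine in $(t_1,\dots,t_n)$. Such a polynomial is determined by its diagonal, so it equals $\beta_P\sum_jt_j/n$. This includes negative $t_j$, so flipping labels at random never lowers the loss when $\beta_P\ge0$.

### C. Concave Learners

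**Theorem 2.** *For $0<\varepsilon<1/2$,*
$$(1-2\varepsilon)^2q\le n_{\rm con}(1-2\varepsilon)\le(q/\varepsilon)^C.$$
*For the learner in the upper bound, $F_P$ is also nondecreasing for every $P$, and $F_P'>0$ on $(0,1]$ whenever $\eta\in\mathcal H$.*

The proof is in Appendices A and E. The lower bound uses concavity only for distributions with $\eta\in\mathcal H$.

### D. Heterogeneous Clients

**Theorem 3.** *For $0<\alpha<\alpha+\gamma\le1$,*
$$\Lambda^{\rm av}_\alpha\le n_{\rm het}(\alpha)\le\Lambda^{\rm av}_{\alpha+\gamma}/\gamma^2.$$
*The upper bound is attained by a signed average of the training labels. Its loss is affine in $\mathbf e$ for all $P_1,\dots,P_N$.*

The proof is in Appendices A and C.

**Remark 3.** With a common distribution, the training and test label means are proportional. Nonlinear terms that are orthogonal to this direction do not affect the loss, and Theorem 1 uses that freedom. With arbitrary heterogeneity, the test direction can vary independently of the training direction, and the freedom disappears.

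## V. Truthful Incentive Mechanisms for Labeling Effort Elicitation

We use the reward of [1], with the actual loss in place of the bound.

**Definition 4.** Given $\mathbf e^*$, put $t^*=\sum_ip_ie_i^*$ and suppose that $F_P'(t^*)>0$. The *exact testing-loss mechanism* uses
$$\Phi_i=\frac{2c_i'(e_i^*)}{p_iF_P'(t^*)},\qquad \Omega_i=c_i(e_i^*)+\Phi_i\,\frac{1-F_P(t^*)}2.$$

At $\mathbf e^*$ each client's expected reward equals her cost, so the mechanism is IR.

**Theorem 4.** *Fix a learner and a distribution $P$.*

*(a) If some reward makes some $e_i^*\in(0,1)$ dominant for client $i$, then $F_P$ is affine. Conversely, if $F_P$ is affine with positive slope, Definition 4 implements every assignment in dominant strategies.*

*(b) Suppose that costs are linear. Every assignment in $(0,1)^N$ can be implemented as an NE with all $\Phi_i>0$ if and only if $F_P$ is concave and $F_P'>0$ on $(0,1)$.*

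*Proof.* At an interior best response, (1) gives
$$\Phi_ip_iF_P'(t)=2c_i'(e_i^*)>0.\tag{4}$$
In (a), this holds as the other efforts move $t$ through an interval of length $1-p_i$. The polynomial $F_P'$ is therefore constant.

In (b), apply (4) and the second-order condition at $\mathbf e^*=(t,\dots,t)$. They give $F_P'(t)>0$ and $F_P''(t)\le0$.

For both converses, $u_i$ is concave in $e_i$, and Definition 4 makes its derivative vanish at $\mathbf e^*$. If $F_P$ is affine, that derivative does not depend on $\mathbf e_{-i}$. $\square$

**Remark 4.** The dominant strategy in (a) is unique when $c_i$ is strictly convex. Implementing an interior effort exactly requires knowing $\beta_P$, which lies in $[\alpha,1]$ when $\eta\in\mathcal H$. Binary effort requires no such knowledge. By (3), any $\Phi_i>2c_i(1)/(p_i\alpha)$ makes labeling strictly dominant for all $D$ and all $\eta\in\mathcal H$.

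**Remark 5.** The lower bound of Theorem 1 persists if dominance is required only for slightly noisy versions of $\mathcal H$. For finitely supported $D$, the coefficients of $F_P$ are polynomials in $\eta$. If the nonlinear coefficients vanish for all $\eta$ near one $f\in\mathcal H$, they vanish identically.

## VI. Examples

Let $\mathcal X=\{\pm1\}^d$, fix a small error $\varepsilon$, and put $\alpha=1-2\varepsilon$. The sample complexities are as follows.

| Class | Unconstrained | Concave | Additive | Heterogeneous |
|---|---|---|---|---|
| Signed coordinates | $\Theta(\log d)$ | $\tilde\Theta(d)$ | $\tilde\Theta(d)$ | $2^{\Theta(d)}$ |
| Halfspaces | $\Theta(d)$ | $\le(d/\varepsilon)^{C}$ | $\ge d^{\Omega(1/\varepsilon^2)}$ | $2^{\Theta(d)}$ |
| Signed parities | $\Theta(d)$ | $\Theta(2^d)$ | $\Theta(2^d)$ | $\Theta(2^d)$ |

### A. Coordinates and Parities

Uniform $D$ and $\pi$ give $q\ge d$ for signed coordinates and $q\ge2^d$ for signed parities. The coordinates span a space of dimension at most $d$, so Corollary 1(a) and Theorem 1 give $n_{\rm add}=O(d\log d)$.

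For any class, restrict the kernel $\mathbf 1\{x=x'\}/D(x)$ to points of mass at least $\gamma2^{-d}$. This gives $\Lambda_{1-\gamma}^{\rm av}\le2^d/\gamma$, and Theorem 3 yields all the exponential upper bounds.

Now let $D$ be uniform and $K(x,x')=\frac1d\sum_jx_jx'_j$. Hoeffding's inequality gives $\Pr(|K|>\alpha/2)\le2e^{-\alpha^2d/8}$. An averaging kernel with $Q_W\ge\alpha$ on every coordinate therefore satisfies
$$\alpha\le E[WK]\le\alpha/2+\big(2V(W)e^{-\alpha^2d/8}\big)^{1/2}.$$
Hence $n_{\rm het}\ge\alpha^2e^{\alpha^2d/8}/8$ for every class that contains the coordinates.

### B. Halfspaces

Sherstov [21] proved that halfspaces in $d$ dimensions have SQ dimension at most $2(d+1)^2$. With (2) and Theorem 2, this gives the concave upper bound.

For the additive lower bound, take $d$ odd and $D$ uniform. Average a feasible kernel over coordinate permutations and sign changes. This preserves feasibility and does not increase $V$. In terms of the parity functions $\chi_T$, the result has the form $W(x,x')=\sum_Tw_{|T|}\chi_T(x)\chi_T(x')$. Thus $V(W)=\sum_j\binom djw_j^2$, and admissibility at $\chi_T$ gives $|w_j|\le1$.

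The Fourier weight of majority on each odd level $j\le d$ is at least $cj^{-3/2}$ [22, Sec. 5.3]. Suppose that $1\le l\le d/4$ and $V(W)<\frac14\binom dl$. Then $w_j<1/2$ for $l\le j\le2l$, so $Q_W(\mathrm{Maj})\le1-c/\sqrt l$. Consequently,
$$n_{\rm add}(1-2\varepsilon)\ge\frac14\binom d{\lfloor c/\varepsilon^2\rfloor}\qquad\text{whenever }1\le c/\varepsilon^2\le d/4.$$
At error of order $d^{-1/2}$, concave learners need polynomially many samples, while additive learners need exponentially many.

## VII. Conclusion and Future Work

The additive loss assumed in [1] can be made exact for every class of finite VC dimension. Its sample cost is governed by the least variance of an admissible kernel. The weaker shape needed for Nash implementation is governed by the SQ dimension. Arbitrary heterogeneity reduces both to local averaging.

These results concern sample complexity, for binary labels and learners on pooled data. The learner of Theorem 1 solves a flow problem of exponential size, and we do not know an efficient or distributed implementation. The bounds of Theorem 2 match only polynomially. We have not treated the mini-batch sizes and gradient scaling of [1], or clients who replace skipped labels by informed guesses.

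## Appendix

### A. Proofs of the Lower Bounds and of (2)

Fix a learner with $n$ samples and a finitely supported $D$. Let $v(w)(x)$ be its mean prediction at $x$ when it is trained on $(D,w)$. Then $v$ is polynomial in $w$, and $F_{(D,\eta)}(t)=\langle\eta,v(t\eta)\rangle_D$.

For fixed training features $X$, let $a_j(X,x)$ be the Fourier coefficient of $y_j$ in the function $y\mapsto h((X,y),x)$. Parseval's identity gives $\sum_ja_j^2\le1$. The linear part of $v$ is $(Ww)(x)=E_{x'}[W(x,x')w(x')]$, where
$$W(x,x')=\sum_{j=1}^nE[a_j(X,x)\mid x_j=x'].$$
The Cauchy–Schwarz and Jensen inequalities give $V(W)\le n$. Moreover, $F'_{(D,\eta)}(0)=Q_W(\eta)$.

Suppose that the learner is concave and has advantage $\alpha$ on $\mathcal H$. For $f\in\mathcal H$, one of the targets $\pm f$ has $F(0)\le0$. For that target, concavity gives
$$Q_W(f)=F'(0)\ge F(1)-F(0)\ge\alpha.\tag{5}$$

*Theorem 2.* Average (5) over $f\sim\pi$, and put $K(x,x')=E_\pi[f(x)f(x')]$. Then
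$$\alpha^2\le(E[WK])^2\le n\,E[K^2]=n\,E_{f,g\sim\pi}\langle f,g\rangle_D^2.$$
Hence $n\ge\alpha^2q$.

*Theorem 1.* For an additive learner,
$$2Q_W(w)=F_{(D,w)}(1)+F_{(D,-w)}(1)=\langle w,v(w)-v(-w)\rangle_D.\tag{6}$$
Since $|v|\le1$, the kernel is admissible. With (5), this gives $n\ge\Lambda_\alpha$.

*Theorem 3.* Some client, say client 1, has $p_1\le1/3$. Give her the distribution $(D,w)$. Give every other client the distribution $(D,\mu)$ and zero effort. Then
$$F=\langle p_1w+(1-p_1)\mu,\ v(e_1p_1w)\rangle_D.$$
As $\mu$ varies, the first argument covers every function bounded by $1/3$. Concavity for such a function and for its negative forces $v(e_1p_1w)$ to be affine in $e_1$.

Since $v$ is polynomial, $v(w)=v(0)+Ww$. In particular, (5) holds. Also $|Ww|=|v(w)-v(-w)|/2\le1$ for all $w$ bounded by one, so $W$ is averaging. Hence $n\ge\Lambda_\alpha^{\rm av}$.

*Proof of (2).* Uniform $D$ on a shattered set of size $r$, with uniformly random labelings, gives $E\langle f,g\rangle_D^2=1/r$. Uniform $\pi$ on a family witnessing the SQ dimension gives $E\langle f,g\rangle_D^2\le2/s$.

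For the last inequality, fix $D$ and $\pi$. Take a maximal family in $\mathcal H$ with pairwise absolute correlations at most $1/(s+1)$. It has at most $s$ members, and every $f\in\mathcal H$ has absolute correlation above $1/(s+1)$ with one of them. Some member $g$ therefore satisfies $E_\pi\langle f,g\rangle_D^2\ge(s+1)^{-3}$. The left side equals $E[g(x)K(x,x')g(x')]\le(E[K^2])^{1/2}$. $\square$

### B. Proof of Lemma 1

The function $y^\top Ay$ sums to zero over the cube. Passing to the complement if necessary, we may assume that $0<|U|\le2^{k-1}$. Let $y$ be uniform on $U$, and put $T=E[y^\top Ay]$.

Set $z_i=y_i$ if flipping coordinate $i$ takes $y$ out of $U$, and $z_i=0$ otherwise. The edge-isoperimetric inequality for the cube gives
$$\Delta:=E\|z\|_1=|\partial U|/|U|\ge1.$$
If $g$ does not depend on $y_i$, the two endpoints of each direction-$i$ edge inside $U$ cancel in $E[y_ig(y)]$. Hence
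$$E[y_ig(y)]=E[z_ig(y)].\tag{7}$$
Since $A$ has zero diagonal, $T=E\langle z,Ay\rangle$.

**Conditioning.** Independently of $y$, put each coordinate in a set $I$ with probability $\delta$, and let $J$ be the complement. A subscript $I$ or $J$ means that all other coordinates are set to zero. Define
$$u=\delta^{-1}Ay_I,\qquad\xi=Ay-u,\qquad\mu=E[y_J\mid I,y_I].$$
By (7), $\mu=E[z_J\mid I,y_I]$. Therefore
$$E\|\mu\|_1\le E\|z_J\|_1=(1-\delta)\Delta.\tag{8}$$
Both $u$ and $\mu$ are functions of $(I,y_I)$, and $Ay_J=(1-\delta)u+\xi$. It follows that
$$(1-\delta)T=E\langle z_J,Ay\rangle=E\langle\mu,u\rangle+E\langle z_J,\xi\rangle,$$
$$E[\mu^\top A\mu]=E\langle\mu,Ay_J\rangle=(1-\delta)E\langle\mu,u\rangle+E\langle\mu,\xi\rangle.$$
Eliminating $E\langle\mu,u\rangle$ gives
$$(1-\delta)^2T=E[\mu^\top A\mu]-E\langle\mu,\xi\rangle+(1-\delta)E\langle z_J,\xi\rangle.\tag{9}$$
By the first condition of the lemma and (8), the first term has absolute value at most $(1-\delta)\Delta$.

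**Sampling error.** Given $y$, the coordinate $\xi_i=\sum_jA_{ij}y_j(1-\mathbf 1\{j\in I\}/\delta)$ is a sum of independent centered terms. Their ranges have lengths $|A_{ij}|/\delta$. Hoeffding's inequality and the second condition give
$$E(|\xi_i|-\delta)_+\le\int_\delta^\infty2e^{-2r^2\ln k/\delta^2}\,dr\le\frac\delta{2k^2}.$$
Let $v$ be either $\mu$ or $z_J$. Since $|v_i|\le1$, we have $|v_i\xi_i|\le\delta|v_i|+(|\xi_i|-\delta)_+$. Using (8) and $\Delta\ge1$,
$$E|\langle v,\xi\rangle|\le\delta(1-\delta)\Delta+\frac\delta{2k}\le2\delta(1-\delta)\Delta.$$
Substitution in (9) yields $(1-\delta)|T|\le(1+4\delta)\Delta$. The lemma follows because $(1-5\delta)(1+4\delta)\le1-\delta$. $\square$

### C. Proofs of the Upper Bounds in Theorems 1 and 3

For Theorem 1, assume that $\Lambda=\Lambda_{\alpha+\gamma}$ is finite. Put $\delta=\gamma/7$, $k=\lceil2z\ln z\rceil$ and $n=k-1$. Since $Q_W(f)^2\le V(W)$, we have $\Lambda\ge\gamma^2$ and $z\ge7^4$. Hence $k/\ln k\ge z=\Lambda/\delta^4$.

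**A matrix for each feature tuple.** For $X\in\mathcal X^k$, fix an optimal admissible kernel $W$ at level $\alpha+\gamma$ for the empirical distribution of $X$. Put $\tilde A_{ij}=W(x_i,x_j)/k$. Every row of $\tilde A$ has squared norm at most $\Lambda/k\le\delta^4/\ln k$. In particular, $|\tilde A_{ii}|\le\delta$.

For $v\in[-1,1]^k$, let $\bar v(x)$ be the average of the entries $v_i$ with $x_i=x$. Then $v^\top\tilde Av=kQ_W(\bar v)$, which has absolute value at most $\|v\|_1$. Obtain $A^X$ from $\tilde A$ by deleting the diagonal and dividing by $1+\delta$. This matrix satisfies both conditions of Lemma 1.

**A flow.** We use Gale's theorem [23]. In an undirected graph with unit capacities, a function on the vertices with total sum zero is the net inflow of a feasible flow if and only if its sum over every vertex set $U$ is at most $|\partial U|$.

By Lemma 1, this applies to $(1-5\delta)y^\top A^Xy$ on the cube. Fix such a flow for each $X$. Let $h_i^X(y_{-i})\in[-1,1]$ be its value on the edge specified by $y_{-i}$, directed from $y_i=-1$ to $y_i=1$. Then
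$$\sum_{i=1}^ky_i\,h_i^X(y_{-i})=(1-5\delta)\,y^\top A^Xy\qquad\text{for all }y.\tag{10}$$

**The learner.** Insert the test feature among the training features at a uniformly random position $i$, and call the resulting tuple $X$. Predict with mean $h_i^X(y_{-i})$.

Suppose that training and test samples both come from $(D,w)$. The $k$ labeled points are then i.i.d. and independent of $i$. By (10), the advantage is
$$\beta(w)=\frac{1-5\delta}k\,E_{X\sim D^k}\sum_{i\ne j}A^X_{ij}\,w(x_i)w(x_j).$$
Thus $\beta(t\eta)=t^2\beta(\eta)$. The advantage is linear in the test label mean, so also $\beta(t\eta)=tF_P(t)$. Hence $F_P(t)=t\beta(\eta)$ for $t>0$, and at $t=0$ by continuity. This is (3) with $\beta_P=\beta(\eta)$.

Finally, $y^\top A^Xy\ge k(Q_W(\bar y)-\delta)/(1+\delta)$ and $Q_W(\bar y)\le1$. Whenever $Q_W(\bar y)\ge0$ almost surely under $P^k$, we obtain
$$\beta_P\ge E[Q_W(\bar y)]-7\delta.\tag{11}$$
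If $\eta\in\mathcal H$, then $\bar y=\eta$ on the sample, so $\beta_P\ge\alpha+\gamma-7\delta=\alpha$. This proves Theorem 1.

**Theorem 3.** Take $k=\lceil\Lambda^{\rm av}_{\alpha+\gamma}/\gamma^2\rceil$ and $n=k-1$. Form $\tilde A$ from an optimal averaging kernel, and predict with mean $\sum_{j\ne i}\tilde A_{ij}y_j\in[-1,1]$. The weights depend only on the features, so the advantage is linear in $\mathbf e$ for every population. Omitting the diagonal costs at most $\max_i|\tilde A_{ii}|\le\gamma$. $\square$

### D. Proof of Corollary 1

(a) The kernel $K$ of $\Pi$ satisfies $E_{x'}[K(x,x')^2]=K(x,x)$ and $E[K(x,x)]\le r$. Let $G=\{x:K(x,x)\le4r/\gamma^2\}$, so that $D(G^c)\le\gamma^2/4$. Let $W$ equal $K$ on $G\times G$ and zero elsewhere. Then $V(W)\le4r/\gamma^2$ and
$$0\le Q_W(w)=\|\Pi(\mathbf 1_Gw)\|^2\le E[w^2]\le E|w|.$$
Also $\|\Pi(\mathbf 1_Gf)\|\ge\|\Pi f\|-\gamma/2$, so $Q_W(f)\ge\alpha-\gamma$.

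(b) Necessity follows from Theorem 2 and (2). For sufficiency, let $d=\mathrm{VC}(\mathcal H)$. Haussler [24] showed that for every $D$ and $\nu\in(0,1)$, at most $e(d+1)(2e/\nu)^d$ functions approximate all of $\mathcal H$ within disagreement probability $\nu$. The projection onto their span has $\|f-\Pi f\|^2\le4\nu$ for all $f\in\mathcal H$. Apply (a) and Theorem 1.

(c) Use the kernels from (a) and (b). Under the empirical distribution, every $f\in\mathcal H$ satisfies
$$Q_W(\bar y)^{1/2}\ge\langle\mathbf 1_G\bar y,\Pi f\rangle\ge\langle\bar y,f\rangle-\gamma^2/4-2\sqrt\nu.$$
Take expectations, optimize over $f$, and apply Jensen's inequality and (11). As the parameters tend to zero, the resulting lower bound on $\beta_P$ tends to $(1-2R)^2$, uniformly in $P$. This advantage corresponds to loss $2R(1-R)$.

Conversely, take a finitely supported $D$ and $f\in\mathcal H$. Both distributions $(D,\pm(1-2R)f)$ have best error $R$. By (6), the average of their full-effort advantages is $(1-2R)^2Q_W(f)\le(1-2R)^2$. $\square$

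### E. Proof of the Upper Bound in Theorem 2

We mix an accurate predictor whose advantage is almost linear in $t$ with a weak predictor whose advantage is strictly concave. Assume that $q<\infty$. Put $\delta=\varepsilon/3$ and $m=3^L$, with $L$ chosen below. Each operation uses fresh samples. To *attenuate* a sample by $u$ is to replace its label by a fair coin with probability $1-u$.

For odd $k$, let $\psi_k(w)$ be the mean of the majority of $k$ independent signs with mean $w$. This function is odd. Counting ties and applying Hoeffding's inequality give
$$\psi_k'(w)=a_k(1-w^2)^{(k-1)/2},\qquad 1-\psi_k(w)\le2e^{-kw^2/2}\quad(w\ge0),$$
where $a_k=k\binom{k-1}{(k-1)/2}2^{1-k}\in[\sqrt k/2,\sqrt k]$.

**Step 1: Experts.** Discard the labels of the first $m$ samples, and let $D'$ be their empirical feature distribution. Choose $g_1,\dots,g_M\in\mathcal H$, one for each labeling that $\mathcal H$ induces on these features. By Sauer's lemma and (2), $M\le(m+1)^q$.

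Let $\pi$ minimize $\sum_{j,l}\pi_j\pi_l\langle g_j,g_l\rangle_{D'}^2$ over probability vectors. The minimum is at least $1/q$, so first-order optimality gives
$$\sum_j\pi_j\langle f,g_j\rangle_{D'}^2\ge1/q\qquad\text{for all }f\in\mathcal H.\tag{12}$$

The law of these choices does not depend on $t$, so we condition on them. Fix any $P=(D,\eta)$ and put
$$\theta_j=\langle\eta,g_j\rangle_D,\qquad b=\max_j|\theta_j|,\qquad\rho=\frac1b\Big(\sum_j\pi_j\theta_j^2\Big)^{1/2}\le1.$$
If $b=0$, both predictors below have advantage zero, so assume that $b>0$. Write $\lambda=\lambda(t)=\sqrt m\,tb$.

**Step 2: The weak predictor.** Draw $j\sim\pi$, and draw $k$ uniformly from $\{3,9,\dots,m\}$. Multiply $g_j$ by the majority of $yg_j(x)$ over $k$ samples attenuated by $1/2$. The advantage is
$$G(t)=\frac1L\sum_k\sum_j\pi_j\theta_j\,\psi_k(t\theta_j/2).$$
Every summand is nonnegative, nondecreasing and concave on $[0,1]$.

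Given $t>0$, keep only the largest $k$ with $kt^2b^2\le3$. It satisfies $\sqrt k\ge\min(\lambda,1)/(tb)$ and $(1-t^2b^2/4)^{(k-1)/2}\ge5/8$. Differentiating and using $\sum_j\pi_j\theta_j^4\ge\rho^4b^4$ gives
$$G'(t)\ge c\sqrt k\,\rho^2b^2/L,\qquad -tG''(t)\ge ck^{3/2}t^2\rho^4b^4/L.$$
Therefore
$$\min\{G'(t),-tG''(t)\}\ge\frac{c\sqrt m}L\,Z(t),\qquad Z(t):=\frac{b^2\rho^4\min(\lambda,1)^3}\lambda.\tag{13}$$

**Step 3: The accurate predictor.** Put $a=1/(6\sqrt q)$. Let $\Gamma$ be zero on $[0,2a]$, one on $[3a,\infty)$, and linear in between. Draw $u$ from a fixed density $\omega\in C^2(\mathbb R)$ supported on $[1/2,1]$, and put $\tau=ut$. Using samples attenuated by $u$, compute the following.

- From $m$ samples, compute the empirical correlations $\hat\theta_j$. Let $\hat\jmath$ maximize $|\hat\theta_j|$. Define $\hat\rho$ from $\hat\theta$ as $\rho$ is defined from $\theta$, with $\hat\rho=0$ if $\hat\theta=0$.
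- Compute two independent signs $\sigma_1,\sigma_2$, each the majority of $m^2$ independent signs $yg_j(x)\,y'g_j(x')$. Each of the latter uses two samples and a new $j\sim\pi$, so it has mean $\tau^2\rho^2b^2$.

Take one more sample $(x'',y'')$, without attenuation, and predict with mean
$$\sigma_1\sigma_2\,\Gamma(\hat\rho)\,y''g_{\hat\jmath}(x'')\,g_{\hat\jmath}(x).$$
The advantage is $tB(t)$, where
$$B(t)=\int\omega(u)B_0(ut)\,du,\qquad B_0(\tau)=\psi_{m^2}(\tau^2\rho^2b^2)^2\,E\big[\Gamma(\hat\rho)\theta_{\hat\jmath}^2\big].$$
Let $\kappa=C(q\ln2M)^{5/2}\ge1$. We claim that, with $\lambda=\lambda(\tau)$,
$$0\le B_0(\tau)\le b^2\rho^4\lambda^4,\qquad|B_0(\tau)-\Gamma(\rho)b^2|\le\kappa b^2\rho^4/\lambda.\tag{14}$$

The first bound follows from $\psi_{m^2}(w)\le mw$ for $w\ge0$. For the second, put $\zeta=\max_j|\hat\theta_j-\tau\theta_j|/(\tau b)$. Hoeffding's inequality and a union bound give $(E\zeta^5)^{1/5}\le C\sqrt{\ln2M}/\lambda$. We also have
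$$|\hat\rho-\rho|\le4\zeta,\qquad b^2-\theta_{\hat\jmath}^2\le4\zeta b^2.$$
These follow from the triangle inequality when $\zeta\le1/2$, and they are trivial otherwise.

If $\rho\ge a$, then
$$|B_0(\tau)-\Gamma(\rho)b^2|\le b^2\Big(4e^{-(\rho\lambda)^4/2}+\frac{8E\zeta}a\Big)\le\frac{Cb^2\sqrt{\ln2M}}{a\lambda}.$$
Multiplying the right side by $(\rho/a)^4\ge1$ proves the claim in this case.

If $\rho<a$, then $\Gamma(\rho)=0$, and $\Gamma(\hat\rho)>0$ requires $\zeta>a/4$. Markov's inequality gives
$$B_0(\tau)\le b^2\rho^4\lambda^4\Big(\frac{C\sqrt{\ln2M}}{a\lambda}\Big)^5,$$
which completes the proof of (14).

**Step 4: Exact concavity.** Write $B(t)=\int t^{-1}\omega(\tau/t)B_0(\tau)\,d\tau$ and differentiate the weight. Subtracting a constant from $B_0$ does not change the derivatives of $B$. Hence, for every real $B_*$,
$$|tB'(t)|+|t^2B''(t)|\le C\sup_{t/2\le\tau\le t}|B_0(\tau)-B_*|.$$
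Choose $B_*=0$ if $\lambda(t)\le1$, and $B_*=\Gamma(\rho)b^2$ otherwise. By (14), the right side is at most $C\kappa Z(t)$.

The learner uses the weak predictor with probability $\delta$ and the accurate one otherwise. Its conditional advantage is $F=\delta G+(1-\delta)tB$, so
$$F'\ge\delta G'-|tB'|,\qquad tF''\le\delta tG''+2|tB'|+|t^2B''|.$$
Suppose that $\sqrt m\ge C\kappa L/\delta$ for a large enough $C$. Then (13) gives $F'\ge0$ and $F''\le0$ on $(0,1]$, strictly when $\rho>0$. Averaging over the experts preserves monotonicity and concavity.

**Step 5: Accuracy.** Let $\eta=f\in\mathcal H$. The VC inequality gives
$$E\sup_{g\in\mathcal H}|\langle f,g\rangle_D-\langle f,g\rangle_{D'}|\le C\sqrt{q\ln m/m}.$$
If the right side is at most $\delta\min(\delta,3a)$, the supremum is at most $\min(\delta,3a)$ with probability at least $1-\delta$. On this event $b\ge1-\delta$, and (12) gives $\rho\ge\rho b\ge q^{-1/2}-3a=3a$. By (14),
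$$B(1)\ge(1-\delta)^2-2\kappa/\sqrt m\ge1-3\delta.$$
Both predictors always have nonnegative conditional advantage. Thus $F_P(1)\ge(1-\delta)^2(1-3\delta)\ge1-2\varepsilon$. Since $\rho>0$ with positive probability, $F_P'>0$ on $(0,1]$.

Finally, $\kappa\le C(q^2\ln m)^{5/2}$, so both requirements on $m$ hold for some $m\le(q/\varepsilon)^C$. The learner uses at most $7m^2$ samples. $\square$
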